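# When Fixed Batches or Balanced Rounds Exactly Minimize Age in Gateway Based Update Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gateway polls $n$ sensors, one at a time, and occasionally sends what it has collected to a monitor. Banik, Kaul and Sujit optimized the policies that send after every $s$ polls. We ask how much can be gained by lifting this restriction. Let poll times be iid with mean $1$. Let send times be iid with mean $\eta$ and a finite variance at least $\eta$ times that of a poll. For $\eta\ge\min\{1,Cn^{-1/3}\}$, where $C$ is an absolute constant, we find the exact minimum average age over all open-loop policies, which are those that ignore the realized transmission times. For deterministic times this is the minimum over all policies. It is attained either by a fixed $s$ or by splitting each round of $n$ polls into nearly equal batches.

For $\eta\ge1$, the best fixed $s$ exceeds this minimum by at most $1/8$, for every $n$, and $1/8$ cannot be lowered. The exponent $1/3$ is also sharp. For every $n\ge16$ there is an $\eta$ of order $n^{-1/3}$ at which, with deterministic times, alternating long runs of two batch sizes beats both families.

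## I. Introduction

Sensors often reach a remote monitor through a gateway that cannot receive and transmit at the same time. Such a gateway must decide how many updates to collect before forwarding them. Large batches leave updates waiting at the gateway. Small batches spend channel time that could have been used for polling.

Banik, Kaul and Sujit [1] posed the problem of minimizing the average age at the monitor over all causal policies. They then studied the policies that send after every $s$ polls. For iid poll times they showed that maximum age first (MAF) polling is optimal for each $s$, and that it amounts to round robin. An approximation led them to $s\approx\sqrt{\eta n}$, where $\eta$ is the ratio of the mean send time to the mean poll time. Their analysis does not bound the age of policies whose batch size varies.

In this work, we prove a lower bound for identical sensors that is met with equality. It applies to every open-loop policy, and hence to every policy when times are deterministic. It needs the variance condition stated in the abstract, and $\eta\ge\min\{1,Cn^{-1/3}\}$. In this range exactly one family of schedules must be added to those of [1], namely *balanced rounds*. We also construct schedules showing that the range cannot be extended by more than a constant factor.

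Optimality of MAF in symmetric single-hop systems was shown in [2] and [3]. Apart from [1], the closest work is that of Gamgam, Akar and Ulukus [4]. They find the optimal cyclic schedule for two heterogeneous sources on one hop. Like us, they use the fact that the age of a cyclic schedule depends on only two moments of the service times. Even spacing is central to their solution, as it is to Hajek's earlier work on queues [5]. In our model a single send refreshes many sensors, and this couples all the batches within $n$ polls of one another.

The relay in [6] both samples and forwards in each slot, so the two activities do not compete. In [7] a fixed group size is optimized in a group-testing model. The UAV in [8] faces the same choice as our gateway, and its forwarding rules are evaluated by simulation. We know of no earlier exact solution of the problem in [1].

Our proof adds telescoping terms to the cost until every local term is nonnegative. This device is standard in average-cost dynamic programming and in the study of lattice ground states [9]. Charging errors to costly transitions between ground states is in the spirit of the Peierls condition discussed there.

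Section II gives the model and Section III computes the age of a cyclic schedule. Section IV states the results, and Section V gives examples and concludes. The remaining proofs are in the appendices.

## II. Problem Formulation

There are $n$ sensors. At each decision time the gateway either *polls* a sensor, which generates and transmits a fresh update, or *sends* all collected updates to the monitor. The next decision is made when that transmission ends.

All transmission times are independent. Poll times are identically distributed with mean $1$ and variance $\sigma^2$. Send times are identically distributed with mean $\eta>0$ and variance $\sigma_0^2<\infty$. We write $\gamma=\eta/n$ and assume throughout that

$$\kappa\triangleq\sigma_0^2-\eta\sigma^2\ge0. \tag{1}$$

This covers the two cases in which [1] derives its square root rule, which in the notation there are $\mathrm{Var}[X]=0$ and $\eta_1=\eta_2$. It also holds when a send time is distributed as $\eta\ge1$ times a poll time, as with exponential times.

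Let $\Delta_i(t)$ be the age at the monitor of the freshest update from sensor $i$. Let $t_K$ be the time at which the $K$th transmission ends. The age of information (AoI) of a policy is

$$\overline\Delta=\liminf_{K\to\infty}\frac{E\int_0^{t_K}\sum_{i=1}^n\Delta_i(t)\,dt}{n\,E[t_K]}.$$

For cyclic schedules, and for deterministic policies with deterministic times, this agrees with the time average in [1] whenever the latter exists.

A policy is *open-loop* if its sequence of actions is independent of the transmission times. It may be aperiodic or randomized, poll in any order, and send twice in a row. The MAF policies of [1] are open-loop, since they poll in round robin. With deterministic times every policy is open-loop.

## III. Average Age of a Cyclic Schedule

A *batch sequence* $\mathbf s=(s_j)$ is a periodic sequence of nonnegative integers, not all zero. Cycle $j$ consists of $s_j$ polls followed by send $j$. Define

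$$Z_j=s_j+\eta,\qquad W_{i,l}=s_{i+1}+\dots+s_{i+l}.$$

Let $\langle\cdot\rangle$ denote the average over a period, and let $x^+=\max\{x,0\}$.

Fix the actions. A transmission of length $X$ adds to the area under $\sum_i\Delta_i$ the amount $nX^2/2$, plus $X$ times an affine function of earlier lengths. By independence, we may replace all lengths by their means if we add $n/2$ times the variance of each. For cycle $j$ this addition is $n(\sigma^2Z_j+\kappa)/2$.

With mean lengths, at the end of send $j$ the $t$th most recent poll has age $t+\eta+\eta\,\#\{l\ge1:W_{j-l,l}<t\}$. The monitor's updates come from $n$ distinct polls. Their ages therefore sum to at least

$$G_j=\frac{n(n+1)}2+\eta n+\eta\sum_{l\ge1}(n-W_{j-l,l})^+,$$

with equality under round robin. The next cycle then has area at least $Z_{j+1}G_j+nZ_{j+1}^2/2$. Hence a cyclic schedule has AoI at least $c_0+J(\mathbf s)/2$, with equality under round robin, where

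$$c_0=\frac{n+1+\sigma^2}{2}+\eta,\qquad
J(\mathbf s)=\frac{\big\langle Z_i^2+\kappa+2\gamma\sum_{l\ge1}Z_{i+l+1}(n-W_{i,l})^+\big\rangle}{\langle Z_i\rangle}. \tag{2}$$

**Lemma 1.** *Every open-loop policy has AoI at least $c_0+\frac12\inf_{\mathbf s}J(\mathbf s)$.*

We now compute $J$ for two families of round robin schedules. Let $\{x\}$ be the fractional part of $x$, and let

$$Q_k=n^2/k+k\{n/k\}(1-\{n/k\}).$$

This is the sum of the squares of $k$ integers that add up to $n$ and differ by at most one.

*Poll-$s$* has $s_j=s$ for all $j$, where $s$ is any positive integer. Its value of $J$ is $P(s)$, where

$$P(x)=x+\eta+\frac{\kappa}{x+\eta}+2\gamma\sum_{l\ge1}(n-lx)^+,\qquad x>0. \tag{3}$$

Summing the series at an integer gives

$$P(s)=s+\frac{\eta Q_s}{n}+\frac{\kappa}{s+\eta}. \tag{4}$$

A *balanced round* with $m\le n$ sends splits the sensors into $m$ fixed batches whose sizes differ by at most one. With mean lengths, each sensor is polled every $n+\eta m$ time units. The delay from poll to delivery, averaged over sensors, is $\eta+(Q_m+n)/(2n)$. So its value of $J$ is

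$$B(m)=\eta m+\frac{Q_m}{n}+\frac{\kappa m}{n+\eta m}
=P\!\left(\frac nm\right)+\frac mn\left\{\frac nm\right\}\left(1-\left\{\frac nm\right\}\right). \tag{5}$$

## IV. Poll-$s$ or Balance the Round

### A. The Exact Minimum

Define

$$\lambda^*=\min\Big\{\min_{s\ge1}P(s),\ \min_{1\le m\le n}B(m)\Big\},$$

where $s$ and $m$ are integers.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If (1) holds and $\eta\ge\min\{1,Cn^{-1/3}\}$, then the minimum AoI over all open-loop policies is $c_0+\lambda^*/2$. For deterministic times this is the minimum over all policies.*

When $\kappa=0$ and $\eta\ge1$, the optimal schedule can be written down directly.

**Corollary 1.** *Let $\kappa=0$ and $\eta\ge1$. Choose an integer $m\ge1$ with $\eta m(m-1)\le n\le\eta m(m+1)$, and let $a=\lfloor n/m\rfloor$. If $m$ divides $n$, poll-$a$ is optimal among open-loop policies. Otherwise, among these policies:*

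1. *If $a\le\eta(m-1)$, poll-$(a+1)$ is optimal.*
2. *If $a+1\ge\eta(m+1)$, poll-$a$ is optimal.*
3. *In all other cases the balanced round with $m$ sends is optimal, and it is strictly better than every poll-$s$ policy.*

**Corollary 2.** *If (1) holds and $\eta\ge1$, no open-loop policy improves on the best poll-$s$ policy, $s\ge1$, by more than $1/8$. For deterministic times, odd $n\ge5$ and $\eta=n/4$, the optimal policy improves on it by exactly $1/8-1/(4n)$.*

The proof of Theorem 1 bounds the cost by a function of the mean of $m$ consecutive batches. This function is concave between the points at which the mean is an integer or equals $n/m$. These points correspond to the two families. For $\eta\ge1$ a single $m$ suffices. For smaller $\eta$ we let $m$ change along the schedule, and show that the schedule pays more to force a change than the bound loses by making it.

### B. Very Short Transmissions to the Monitor

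The last argument breaks down when $\eta$ is a small multiple of $n^{-1/3}$, and so does the conclusion.

**Theorem 2.** *Let $\kappa=0$, let $b\ge1$ be an integer, let $n\ge4b(b+1)^2$, and let $\eta=b(b+1)/n$. There is a batch sequence with $J(\mathbf s)<\lambda^*$. Its period is one run of batches of size $b$ followed by one run of batches of size $b+1$.*

For $n\ge16$, the largest admissible $b$ gives $\eta=(1+o(1))(16n)^{-1/3}$. Thus the threshold in Theorem 1 has the right order.

## V. Evaluation and Conclusions

The table lists the AoI for deterministic times, computed from (4), (5) and Corollary 1. Here $\hat s=\mathrm{round}(\sqrt{\eta n})$ is the heuristic of [1].

| $n$ | $\eta$ | Poll-$\hat s$ | Best poll-$s$ | Minimum | Optimal batches |
|---|---|---|---|---|---|
| 5 | 1.25 | 6.875 | 6.875 | 6.800 | 2, 3, 2, 3, … |
| 10 | 1 | 9.700 | 9.700 | 9.700 | 3, 3, … |
| 10 | 2 | 12.100 | 12.000 | 12.000 | 5, 5, … |
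| 11 | 3 | 14.864 | 14.864 | 14.773 | 5, 6, 5, 6, … |
| 16 | 9 | 30.250 | 30.000 | 30.000 | 16, 16, … |

The guarantee of Corollary 2 does not extend to $\hat s$. If $4$ divides $n$ and $\eta=9n/16$, then $\hat s=3n/4$, whereas poll-$n$ is optimal. By (3), the loss is $n/64$. Corollary 1 avoids this loss by first choosing the number of sends per round.

For identical sensors and deterministic times, these results solve the problem of [1] for all $n$ when $\eta\ge1$, and for all large $n$ at any fixed $\eta>0$. For random times they say nothing about policies that react to the realized times. The optimum also remains undetermined when (1) fails, when $\eta$ is below the threshold, and for non-identical sensors.

## Appendix A: Proof of Lemma 1

We may take the initial ages to be zero, since this only lowers the area. Fix the first $K$ actions and let $U$ be their expected area. Let $M$ be the largest age reached when all lengths equal their means. Ages grow at unit rate, so $M^2/2\le U$.

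Append one poll of every sensor and one send, and repeat the resulting word forever. With mean lengths, each period starts with ages at most $n+\eta$. During the first $K$ actions, a sensor's age differs from that in the original run by at most $n+\eta$. It differs only until its first update is delivered, and hence for a time at most $M$. During the appended actions all ages are at most $M+2(n+\eta)$.

The expected area per period is therefore at most $U+O(1+\sqrt U)$, with a constant that depends only on the model. By (2),

$$n\big(c_0+\tfrac12\inf J\big)E[t_K]\le U+O(1+\sqrt U).$$

Average over the action sequence using Jensen's inequality, and let $K\to\infty$. ∎

## Appendix B: Proof of Theorem 1

The value $\lambda^*$ is attained by definition. By Lemma 1, it remains to show that $J(\mathbf s)\ge\lambda^*$ for every batch sequence.

### B.1 Two forms of the cost

For a real number $\lambda$, put $h(x)=x^2-\lambda x+\eta^2-\lambda\eta+\kappa$ and

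$$e_i=Z_{i+1}^2-\lambda Z_{i+1}+\kappa+2\gamma\sum_{l\ge1}Z_{i+l+1}(n-W_{i,l})^+ .$$

Then $\langle e_i\rangle=\langle Z_i\rangle(J(\mathbf s)-\lambda)$.

*In terms of polls.* Let $\mathcal K_i$ be the set of the $n$ polls that follow send $i$. For a poll $k$, let $R_k$ be the number of later polls in its batch. Let $S_{i,k}$ be the number of sends after send $i$ and before poll $k$.

If $k$ is the $t$th poll of $\mathcal K_i$, then $W_{i,l}<t$ exactly for $l=0,\dots,S_{i,k}$. The corresponding $s_{i+l+1}$ add up to $t+R_k$. Summing over $t$ and removing the term $l=0$ gives

$$e_i=h(s_{i+1})+\eta(n+1)+2\gamma\sum_{k\in\mathcal K_i}(R_k+\eta S_{i,k}). \tag{6}$$

*In terms of $m$ batches.* Fix $1\le m\le n$ and write $n=ma+r$ with $0\le r<m$. Put

$$y_i=\frac{W_{i,m}}m,\qquad D_i=n-my_i,\qquad \Theta_i=\sum_{t=1}^m(m+1-2t)s_{i+t},$$

$$g(y)=\gamma\big[n^2-(n-my)^2+\eta(m-1)(2n-my)\big].$$

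Direct expansion gives

$$2\sum_{l=0}^{m-1}s_{i+l+1}(n-W_{i,l})=n^2-D_i^2+\sum_{t=1}^m s_{i+t}^2,$$

$$2\sum_{l=1}^{m-1}(n-W_{i,l})=(m-1)(2n-my_i)-\Theta_i .$$

In the definition of $e_i$, use $x^+\ge x$ for $l<m$ and $x^+\ge0$ for $l>m$. The two identities then yield

$$e_i\ge h(s_{i+1})+\gamma\sum_{t=1}^m s_{i+t}^2+g(y_i)+2\gamma Z_{i+m+1}D_i^+-\gamma\eta\Theta_i. \tag{7}$$

With $v(s)=(a-s)^+$, we also have

$$Z_{i+m+1}D_i^+\ge(a+\eta)D_i^+-v(s_{i+m+1})D_i^+. \tag{8}$$

Truncating (3) in the same way defines

$$P_m(x)=x+\eta+\frac\kappa{x+\eta}+2\gamma\Big[\sum_{l=1}^{m-1}(n-lx)+(n-mx)^+\Big].$$

By (1), $P_m$ is convex on $x\ge0$. It equals $P$ on $I_m=[n/(m+1),\,n/(m-1)]$, where $n/0=\infty$.

*The function $\Psi$.* Let $\rho$ be a function on the nonnegative integers that vanishes for $s\ge a$. It will be chosen to pay for the last term of (8). Define

$$\varphi(s)=h(s)+\gamma ms^2-\rho(s),\qquad \chi(y)=g(y)+2\gamma(a+\eta)(n-my)^+ .$$

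Let $\Psi=\hat\varphi+\chi$, where a hat denotes linear interpolation between integers. Interpolating $y^2$ adds $\{y\}(1-\{y\})$, so

$$\begin{aligned}\Psi(y)={}&(y+\eta)(P_m(y)-\lambda)+(1+\gamma m)\{y\}(1-\{y\})\\&+2\gamma(a-y)(n-my)^+-\hat\rho(y).\end{aligned} \tag{9}$$

The function $\Psi(y)+\gamma(n-my)^2$ is piecewise linear. Its *knots* are the integers and $n/m$. In particular, $\Psi$ is concave between consecutive knots. By (5) and (9),

$$\Psi(n/m)=(n/m+\eta)(B(m)-\lambda). \tag{10}$$

### B.2 When one value of $m$ suffices

**Lemma 2.** *Let $1\le m\le n$ and $\gamma m(m-1)\le1$. Suppose $\lambda\le B(m)$ and $\lambda\le P_m(s)$ for all integers $s\ge0$. Then $J(\mathbf s)\ge\lambda$ for every batch sequence.*

*Proof.* Take $\rho=2\gamma v\,(r+mv)$. We have $D_i^+\le r+\sum_{t=1}^m v(s_{i+t})$. By Cauchy–Schwarz, $\langle v(s_{i+m+1})v(s_{i+t})\rangle\le\langle v(s_i)^2\rangle$. Hence

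$$2\gamma\langle v(s_{i+m+1})D_i^+\rangle\le\langle\rho(s_i)\rangle.$$

The weights in $\Theta_i$ sum to zero, so $\langle\Theta_i\rangle=0$. Averaging (7) and (8) gives

$$\langle e_i\rangle\ge\Big\langle\frac1m\sum_{t=1}^m\varphi(s_{i+t})+\chi(y_i)\Big\rangle\ge\langle\Psi(y_i)\rangle .$$

The second step is an equality for $m=1$. For $m\ge2$ it is Jensen's inequality: the second differences of $\rho$ are at most $4\gamma m$, so those of $\varphi$ are at least $2-2\gamma m\ge0$.

At an integer $s$, the last two terms of (9) cancel, and $\Psi(s)=(s+\eta)(P_m(s)-\lambda)\ge0$. By (10), $\Psi(n/m)\ge0$. Concavity between knots gives $\Psi\ge0$ everywhere. ∎

The function $P$ is convex and tends to infinity at $0$ and at $\infty$. Let $x^*$ minimize it, and put $a_0=\lfloor x^*\rfloor$. For $x>0$, let $k(x)\ge0$ be the integer $k$ with $n/(k+1)\le x<n/k$. The right derivative of $P$ is nonnegative for $x\ge x^*$, so

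$$\frac{\kappa}{(x+\eta)^2}+\gamma k(x)(k(x)+1)\le1\qquad(x\ge x^*). \tag{11}$$

*Suppose that $n<(a_0+1)^2$.* Then $a_0\ge1$. Write $k=k(x^*)$ and choose $m$ as follows.

- If $x^*$ is an integer, take $m=k+1$.
- Otherwise take $m=\lfloor n/(a_0+1)\rfloor+1$. Then $m-1\le a_0$, and so
$$(m-1)(a_0+1)\le n\le m(a_0+1)-1\le(m+1)a_0.$$
Thus $[a_0,a_0+1]\subseteq I_m$. Also $m-1<n/x^*\le k+1$, so $m\le k+1$.

In both cases $m\le n$, and (11) gives $\gamma m(m-1)\le1$. The point $x^*$ is interior to $I_m$, so it also minimizes the convex function $P_m$. The minimum of $P_m$ over the integers is attained at $\lfloor x^*\rfloor$ or $\lceil x^*\rceil$, where $P_m=P$. Therefore, over integers $s$,

$$\min_{s\ge0}P_m(s)=\min_{s\ge1}P(s). \tag{12}$$

Lemma 2 now gives $J\ge\lambda^*$.

This case includes every $\eta\ge1$. Indeed, (11) then gives $k(k+1)\le n$, so $k\le n/(k+1)\le x^*$. Hence $k\le a_0$ and $n\le(k+1)x^*<(a_0+1)^2$.

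### B.3 When $m$ must vary

It remains to treat $Cn^{-1/3}\le\eta<1$ with $n\ge(a_0+1)^2$. Take $\lambda=\lambda^*$ and put

$$A=\lambda^*/2,\qquad q=n/A,\qquad \varepsilon=A^2/n=A/q.$$

Since $Q_k\ge n^2/k$, (4) and (5) give $A\ge\sqrt{\eta n}$. For $x\ge x^*$, use $n\le(k(x)+1)x$ in (3) and then (11) to get $P(x)\le2(x+\eta)$. At $x=a_0+1$ this gives $A\le\sqrt n+1$. Consequently,

$$A\ge\eta A\ge C^{3/2},\qquad q\ge A-2,\qquad \eta q\le A,\qquad \eta\le\varepsilon\le4. \tag{13}$$

Below, all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $C$ is sufficiently large.

Fix a period $p$. Choose a batch sequence that minimizes $\sum_{i=1}^pe_i$ among those of period $p$. One exists because $e_i\ge Z_{i+1}^2-\lambda Z_{i+1}$. It suffices to show that $\langle e_i\rangle\ge0$ for this sequence.

**Step 1: All batch sizes are $A+O(1)$.** Let $s_-$ and $s_+$ be the smallest and largest sizes.

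Insert a poll at the start of one smallest batch in each period. This leaves $R$ and $S$ unchanged for the existing polls. A new poll that enters $\mathcal K_i$ has $R=s_-$ and displaces a later poll, whose $S$ is at least as large. If $s_-\ge1$, a new poll enters at most $n/s_-+1$ of these sets. By (6) and minimality,

$$0\le2s_-+1-2A+2\gamma(n+s_-),$$

and this also holds if $s_-=0$. Thus $s_-\ge A-O(1)$.

Next, delete the first poll of one largest batch in each period. A deleted poll lay in at most $2q$ sets $\mathcal K_i$. In each it is replaced by a poll with $R\le s_+$ and $S\le2q$. Hence

$$0\le2A+1-2s_++4\gamma q(s_++2\eta q)\le2A+9-(2-4/A)s_+,$$

and $s_+\le A+O(1)$.

**Step 2: Choice of $m$.** For each $i\ge0$ we choose $m=m_i$ so that $D_i=n-W_{i,m_i}$ satisfies $|D_i|\le2A/3$. Step 1 makes this possible at $i=0$. We keep $m$ fixed for as long as the inequality allows. During that time, $D_i$ changes by $O(1)$ per step. When the inequality would fail, we change $m$ by one, which resets $|D_i|$ to $A/3+O(1)$.

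Every value of $m$ used satisfies

$$m=q(1+O(1/A))\ge A-O(1),\qquad 2\le m\le n-1,\qquad \lfloor n/m\rfloor=A+O(1).$$

A *stretch* is a maximal interval on which $m_i$ is constant. Call it *complete* if it is finite and is not the first. In a complete stretch, $D_i$ crosses $[0.4A,0.6A]$ or $[-0.6A,-0.4A]$ in steps of size $O(1)$.

**Step 3: Complete stretches are costly.** For the current $m$, take $\rho=2\gamma Av$ and define

$$c_i=\frac1m\sum_{t=1}^m\varphi(s_{i+t})+\chi(y_i).$$

Since $\gamma A\le1$, $\varphi$ is convex on the integers, and $c_i\ge\Psi(y_i)$.

Regard $\Psi$ on $I_m$ as a function of $D=n-my$. The endpoints are $D=\pm A+O(1)$, and we count them as knots. On this interval $y-a=O(1)$, so the last two terms of (9) are $O(\gamma A)$. We claim that:

- $\Psi\ge0$ at each knot with $|D|\le0.9A$. As $m>0.9A$, such a knot is one of $y=a$, $y=n/m$ and $y=a+1$. The claim follows from (9), (10) and the definition of $\lambda^*$.
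- $\Psi\ge-O(\gamma A)$ at every knot. At an integer this follows from $P(y)\ge\lambda^*$. At $y=n/(m\pm1)$, (5) shows that the first line of (9) is within $\gamma/4$ of $(y+\eta)(B(m\pm1)-\lambda^*)\ge0$.

Let $0\le D\le2A/3$ lie between consecutive knots $D'\le D<D''$. Then $\Psi$ equals $\gamma(D-D')(D''-D)$ plus the linear interpolant of its values at the two knots. If $D''\le0.9A$, the interpolant is nonnegative. Otherwise $D''-D\ge A/5$, and the interpolant is at least $-O(\gamma)(D-D')$. In either case,

$$\Psi\ge\tfrac\gamma2(D-D')(D''-D).$$

The argument for negative $D$ is symmetric. Hence $c_i\ge0$ for all $i$.

At most three knots lie in $[-0.9A,0.9A]$. A complete stretch therefore has $\Omega(A)$ indices at which $D_i$ is at distance $\Omega(A)$ from every knot. The sum $\Gamma$ of $c_i$ over the stretch satisfies

$$\Gamma=\Omega(\gamma A^3)=\Omega(\eta A\,\varepsilon). \tag{14}$$

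**Step 4: A second bound on $\Gamma$.** Let $s^\circ$ be an integer nearest to $A$, and put $h_0=h-h(s^\circ)$. Then $0\le h_0(s_j)=O(1)$. Let

$$H_i=\frac1m\sum_{t=1}^mh_0(s_{i+t}).$$

By (13) and Steps 1 and 2,

$$\gamma\sum_{t=1}^m s_{i+t}^2=\eta A+O(\eta),\qquad \rho(s_j)=O(\eta),\qquad \chi(y_i)=\eta n+\eta^2q+O(\eta).$$

So $c_i=H_i+K_0+O(\eta)$, where $K_0=h(s^\circ)+\eta A+\eta n+\eta^2q$.

This calculation and the bound $c_i\ge0$ use only that the batch sizes are $A+O(1)$ and that $|D_i|\le2A/3$. They therefore apply to the constant sequence $s^\circ$, for which $H_i=0$. This shows that $K_0\ge-O(\eta)$. For our sequence it follows that $c_i\ge H_i-O(\eta)$.

Let $H$ be the last value of $H_i$ in a complete stretch. Within the stretch, $H_i$ changes by $O(1/q)$ per step. On its last $\lceil\beta_0 A\rceil$ indices, for a small absolute $\beta_0>0$, we thus have $c_i\ge H-O(\varepsilon)$. Hence

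$$H\le O(\varepsilon)+O(\Gamma/A). \tag{15}$$

**Step 5: Telescoping.** With $\rho$ the function belonging to $m$, define

$$V_{i,m}=\sum_{t=1}^m\Big[\Big(1-\frac tm\Big)h_0(s_{i+t})+\frac tm\rho(s_{i+t})-\gamma\eta\,t(m-t)(s_{i+t}-A)\Big].$$

Since $D_i^+\le A$, inequalities (7) and (8) give, for $m=m_i$,

$$\begin{aligned}e_i-c_i\ge{}&h(s_{i+1})-\frac1m\sum_{t=1}^m h(s_{i+t})\\&+\frac1m\sum_{t=1}^m\rho(s_{i+t})-\rho(s_{i+m+1})-\gamma\eta\Theta_i\\={}&V_{i,m}-V_{i+1,m}.\end{aligned}$$

These terms telescope within a stretch. When a complete stretch ends at index $j-1$, we lose at most $|V_{j,m\pm1}-V_{j,m}|$. The three parts of $V$ contribute to this loss as follows.

- The weights on $h_0$ change by at most $1/m$, which contributes at most $H+O(1/q)$.
- The terms in $\rho$ contribute $O(q\gamma A)=O(\eta)$.
- The weights $t(m-t)$ change by at most $t$, which contributes $O(\gamma\eta q^2)=O(\eta)$.

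By (15), the loss is $O(\varepsilon)+O(\Gamma/A)$. By (13) and (14), this is at most $\Gamma$ when $C$ is large.

So each complete stretch pays for the change of $m$ that ends it. All other $c_i$ are nonnegative, and $V$ is bounded. Therefore $\sum_{i=0}^Ke_i$ is bounded below uniformly in $K$, and $\langle e_i\rangle\ge0$. This proves the theorem. ∎

## Appendix C: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Write $n=ma+r$. The slopes of $P_m$ to the left and right of $n/m$ are $1-\gamma m(m+1)\le0$ and $1-\gamma m(m-1)\ge0$. So $n/m$ minimizes both $P_m$ and $P$.

Since $\eta\ge1$, we have $m\le n$ and $a\ge m-1$. The latter puts $a$ and $a+1$ in $I_m$. By Lemma 2, the minimum of $J$ is $\min\{P(a),P(a+1),B(m)\}$. If $r=0$, it is $P(a)$. In general, these three values exceed $P(n/m)$ by, respectively,

$$\frac{r(\eta m(m+1)-n)}{mn},\qquad\frac{(m-r)(n-\eta m(m-1))}{mn},\qquad\frac{r(m-r)}{mn}. \tag{16}$$

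Let $r>0$. Then $B(m)<P(a)$ if and only if $a+1<\eta(m+1)$. Likewise $B(m)<P(a+1)$ if and only if $a>\eta(m-1)$. Since $2\eta>1$, the two conditions cannot both fail. The three cases follow. ∎

*Proof of Corollary 2.* Take $m$ as in (12), and let $\lambda=\min_{s\ge1}P(s)$. By Lemma 2, $\lambda^*=\min\{\lambda,B(m)\}$. We must show that $\lambda-B(m)\le1/4$. If $m$ divides $n$, then $B(m)\ge\lambda$. So assume $\theta=r/m>0$, which forces $m\ge2$.

Use $\Psi$ from the proof of Lemma 2, with this $\lambda$. It is nonnegative at $a$ and $a+1$. Also, $\Psi(y)-2\gamma(a+\eta)(n-my)^+$ is concave on $[a,a+1]$. Hence

$$\Psi(n/m)\ge-2\gamma(a+\eta)m\,\theta(1-\theta).$$

By (10),

$$\lambda-B(m)\le\frac{\gamma m}{2}\le\frac1{2(m-1)}.$$

This suffices unless $m=2$ and $\gamma>1/4$. In that case $a+1=n/2+1/2$, and the slope of $P_2$ to the right of $n/2$ is at most $1-2\gamma<1/2$. Thus $\lambda\le P_2(a+1)\le P(n/2)+1/4\le B(2)+1/4$.

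For odd $n\ge5$, $\eta=n/4$ and $\kappa=0$, Corollary 1 applies with $m=2$. The quantities in (16) are $1/4$, $1/4$ and $1/(2n)$. The gain in AoI is half their difference, which is $1/8-1/(4n)$. ∎

## Appendix D: Proof of Theorem 2

Put $L=b(b+1)=\eta n$ and $\lambda=2b+1$. Every integer $s$ satisfies $s^2+L\ge\lambda s$. Hence $P(s)\ge s+L/s\ge\lambda$. Summing the same inequality over the batches of a balanced round gives $nB(m)=Lm+Q_m\ge\lambda n$. So $\lambda^*\ge\lambda$, and it suffices to construct a sequence with $J<\lambda$.

*Construction.* Choose an integer $\beta\equiv n\pmod b$ with $n/2-L\le(b+1)\beta<n/2$. Define the integer $\alpha$ by

$$b\alpha+(b+1)\beta=n-L.$$

Then $b\alpha>n/2-L$, so $\alpha>b$. Since $n\ge4L(b+1)$,

$$\alpha\beta>\frac{(n/2-L)^2}{L}>\frac{n^2}{4L}-n\ge bn. \tag{17}$$

One period consists of $\alpha$ batches of size $b$ followed by $\beta$ batches of size $b+1$. It has $M=\alpha+\beta$ sends and $n-L$ polls.

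*Cost.* Let $f_k$ be the number of sets $\mathcal K_i$ that contain poll $k$. Equivalently, $f_k$ counts those of the $n$ preceding polls that end a batch. Over these sets, $S_{i,k}$ takes the values $0,\dots,f_k-1$, so $\sum_i(2S_{i,k}+1)=f_k^2$.

For both batch sizes, $h=-\eta n+\eta^2-\lambda\eta$. So (6) becomes

$$e_i=\gamma\sum_{k\in\mathcal K_i}\big[\eta(2S_{i,k}+1)-2(b-R_k)\big].$$

Summing over a period gives

$$\sum_ie_i=\gamma\sum_kf_kw_k,\qquad w_k=\eta f_k-2(b-R_k).$$

We have $\sum_kf_k=nM$, and $2(b-R_k)$ sums to $L$ over a batch of either size. Therefore $\sum_kw_k=0$.

Any $n-L$ consecutive polls contain exactly $M$ batch ends. Any $L$ consecutive polls contain $b$ or $b+1$. Hence $f_k=M+b+\delta_k$, where $\delta_k\in\{0,1\}$ and $b+\delta_k$ counts the batch ends among the $L$ polls before $k$. Counting gives

$$\sum_k\delta_k=LM-b(n-L)=b\alpha.$$

Moreover, $\delta_k=1$ throughout the last $\alpha-b$ batches of size $b$. Since $b-R_k\ge0$ for every poll,

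$$\sum_kf_kw_k=\sum_k\delta_kw_k\le\eta\,b\alpha(M+b+1)-(\alpha-b)L=L\Big(b-\frac{\alpha\beta}{n}\Big).$$

The last equality uses $n=b(M+b+1)+\beta$. By (17) the right side is negative. Hence $J(\mathbf s)<\lambda\le\lambda^*$. ∎
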